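# Certifying the Whole Queue-Length Tail from the Small-Queue Regime under Nonexpansive Buffer-Aware Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-latency systems must meet queue-length violation probabilities (QVPs) far below what a small truncated chain or a short simulation can resolve. We prove that the small-queue-length (SQL) regime alone bounds the entire tail. The setting is any number of queues with i.i.d. inputs and bounded per-slot growth. The scheduler must be nonexpansive up to a constant: the distance between two runs with common inputs never grows by more than a fixed amount. Backlog is measured in the same norm.

If $\kappa$ is the steady-state probability of a shell of specified width divided by that of a central ball, then the QVP at $k$ times the shell radius is at most $\kappa^k$. No Lyapunov function, input distribution or tail model enters. The QoS exponent of every stable system in this class exists, possibly infinite, and the certified exponent converges to it. For irreducible lattice chains, one truncated transition matrix certifies stability and gives two-sided QVP bounds whose gap vanishes as the truncation grows. When the exponent is finite, a number of independent steady-state samples that does not depend on the target QVP certifies a nearly minimal threshold as the target tends to zero.

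The class includes threshold policies, longest-connected-queue scheduling, and MaxWeight, backpressure and drift-plus-penalty scheduling with finitely many actions. For the last three, our constant grows exponentially with the number of queues.

**Index Terms:** Buffer-aware scheduling, queueing networks, tail probability, censored Markov chain, truncation, Monte Carlo simulation.

## I. Introduction

A latency guarantee in a wireless system is a statement about a rare event. A typical requirement is that the backlog exceed a threshold with probability at most $10^{-9}$. The schedulers used to meet such requirements adapt their rates to the buffer state, so their steady state rarely has a closed form. What can be computed or measured is the behavior of short queues. The designer needs to know what that behavior implies about long ones.

### A. Motivation and Limitations of Existing Methods

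Li and Chen [1] proposed splitting the analysis of a buffer-aware link in two. They treat the SQL regime through a censored Markov chain, and the large-queue-length (LQL) regime through piecewise large deviation theory (LDT) or extreme value theory (EVT).

The outcome is an approximation. Their stochastic bounds apply to the censored chain and do not control the mass outside it. Their error theorems assume the form of the tail. The piecewise step concerns one queue and needs the fading law. They leave open both the convergence of their upper and lower bounds and the justification of extrapolating from a short Monte Carlo (MC) simulation.

Three lines of work address parts of this problem.

*Drift and large deviation methods* give rigorous exponential bounds [2]–[4] and, in some systems, exact exponents [5]. They start from a drift margin or the input law. The closest result to ours in this line is due to Lelarge [6]. He obtains the exponent of monotone-separable networks from a subadditive moment generating function.

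*Truncation methods* bound the steady state conditioned on a finite set [7], [8]. To control the remaining mass, the computable error bounds known to us require a Lyapunov function or a moment bound [9]–[11].

*Measurement methods* extrapolate from small buffers or estimate the exponent from data [12], [13]. Their justification is asymptotic.

Some structure is needed to do better. A general scheduler can hide probability mass arbitrarily far out, and stable networks need not be exponentially ergodic [14].

### B. Our Approach and Contributions

We use one deterministic property of the scheduler: two runs fed by the same inputs never separate by more than their initial distance plus a constant $C$. This can be checked without any statistical knowledge.

Let the inputs be i.i.d., let $R$ be the distance of the queue vector from a reference state, and suppose that $R$ grows by at most $G$ per slot. Our main theorem implies that the steady state $\pi$ satisfies

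$$
\pi\{R>k\ell\}\le\left(\frac{\pi\{\ell-r-G-2C<R\le \ell+r\}}{\pi\{R\le r\}}\right)^{k},\qquad k=1,2,\dots, \tag{1}
$$

for every $\ell\ge G+C$ and every $r$ with $\pi\{R\le r\}>0$. The right side is a ratio of SQL probabilities, so censoring leaves it unchanged. The left side reaches arbitrarily far into the LQL regime.

Under these assumptions, the contributions are as follows.

- We prove (1), with a version for individual queues (Theorem 1). It extends to finite-state Markov fading with modified constants (Theorem 3).
- The probability of a single ball gives an exponential bound on the whole tail. The QoS exponent exists in $(0,\infty]$, and (1) recovers it as $\ell\to\infty$ (Theorem 2).
- For irreducible lattice chains, stability is equivalent to the success of a finite test on a truncated transition matrix. The test also gives convergent two-sided bounds on the true QVP (Theorem 4).
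- Extrapolation from independent steady-state samples has a finite-sample guarantee. It is asymptotically tight when the exponent is finite (Theorem 5).
- The extrapolation is essentially the best possible for this class, and it is impossible for general schedulers (Theorem 6).

The proof combines Loynes' backward construction [15] with the first-passage arguments behind the Ottaviani and Hoffmann-Jørgensen inequalities [16]. The conclusions have analogues for log-concave measures [17], for reversible chains of nonnegative curvature [18], and in the finite-size criteria of statistical mechanics [19]. Here the steady state need not be log-concave, and the dynamics need not be reversible or monotone. Drift-based schedulers are brought into the class by the perceptron cycling theorem [20], for which we claim no novelty.

### C. Paper Organization and Notation

Section II gives the model, and Section III develops the certificates. Section IV verifies the hypothesis for standard schedulers. Section V examines tightness, and Section VI concludes. Longer proofs are in the appendices.

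*Notation:* Bold letters denote vectors and matrices, $\boldsymbol e_i$ is the $i$-th unit vector, and $(\cdot)^+$ is the componentwise positive part.

## II. System Model

### A. Physical and Link Layer Model

There are $N$ queues, with state $\boldsymbol q[n]\in\mathcal Q\subseteq\mathbb R^N$. The input $\xi[n]$, $n\in\mathbb Z$, collects the arrivals $\boldsymbol a[n]$, the channel state $h[n]$ and any randomization. A scheduler defines a measurable map $F$ with

$$
\boldsymbol q[n+1]=F(\boldsymbol q[n],\xi[n]),\qquad \boldsymbol q[0]=\boldsymbol o .
$$

The reference state $\boldsymbol o\in\mathcal Q$ may be the empty state or a typical operating point. The link in [1] is the case $N=1$ with $F(q,(a,h))=q-s(q,h)+a$.

Fix a norm $\|\cdot\|$ and put $R(\boldsymbol q)=\|\boldsymbol q-\boldsymbol o\|$.

### B. Buffer-Aware Scheduling Policy

**Definition 1.** The scheduler is *$C$-nonexpansive*, with $C\ge0$, if every finite composition $\Phi$ of maps $F(\cdot,\xi)$ satisfies

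$$
\|\Phi(\boldsymbol q)-\Phi(\tilde{\boldsymbol q})\|\le\|\boldsymbol q-\tilde{\boldsymbol q}\|+C\qquad\text{for all }\boldsymbol q,\tilde{\boldsymbol q}\in\mathcal Q .
$$

The constant does not depend on the length of the composition. Unless stated otherwise, we assume the following.

- **(A1)** The inputs are i.i.d. across slots. Their law is arbitrary.
- **(A2)** For some $G>0$, we have $R(F(\boldsymbol q,\xi))\le R(\boldsymbol q)+G$ for all $\boldsymbol q$ and $\xi$.
- **(A3)** The scheduler is $C$-nonexpansive.

Assumption (A2) holds whenever arrivals and rates are bounded.

### C. Tail Distribution

We call the system *stable* if the averages $\frac1n\sum_{j<n}\Pr\{\boldsymbol q[j]\in\cdot\}$ converge weakly to a probability law $\pi$. Every irreducible positive recurrent chain is stable in this sense. The QVP and the QoS exponent are

$$
\varepsilon(t)=\pi\{R>t\},\qquad \theta=\lim_{t\to\infty}-\frac1t\ln\varepsilon(t).
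$$

The existence of this limit will be proved. We allow $\theta=\infty$, which buffer-aware power control can achieve [21].

## III. Certifying the Tail Distribution from the SQL Regime

We first prove the inequality that links the two regimes. We then evaluate it from a truncated matrix and from samples.

### A. From the SQL Regime to the LQL Regime: The Shell Inequality

An *observable* is a function $f:\mathbb R^N\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|$ and has $f(\boldsymbol o)=0$. Examples are $R$ and, for an $\ell_p$ norm, the excess backlog $q_i-o_i$ of one user. For fixed $r\ge0$, define the *core* and the *shell at level* $y\ge 0$ by

$$
\mathcal C=\{R\le r\},\qquad \mathcal S_f(y)=\{y-r-C<f\le y+r+G+C\}.
$$

Write $F_n=F(\cdot,\xi[n])$. Let $\Phi_n=F_{-1}\circ\cdots\circ F_{-n}$, with $\Phi_0$ the identity, and let $\boldsymbol z_n=\Phi_n(\boldsymbol o)$. This is the state at time $0$ of a system started $n$ slots earlier, so it has the law of $\boldsymbol q[n]$. For $0<\gamma<1$, define

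$$
\mu_f(y)=\Pr\Big\{\sup_{n\ge0} f(\boldsymbol z_n)>y\Big\},\qquad
g_\gamma(\mathcal X)=\sum_{n\ge0}\gamma^n\Pr\{\boldsymbol q[n]\in\mathcal X\}.
$$

The following lemma does not require stability.

**Lemma 1.** For every observable $f$ and all $x,y\ge0$,

$$
\mu_f(y+G+C+x)\le\mu_f(y)\,\mu_R(x), \tag{2}
$$

$$
\mu_f(y)\le\liminf_{\gamma\uparrow1}\frac{g_\gamma(\mathcal S_f(y))}{g_\gamma(\mathcal C)}. \tag{3}
$$

*Proof.* Let $\tau=\inf\{n:f(\boldsymbol z_n)>y\}$. Then $\tau\ge1$ and $\mu_f(y)=\Pr\{\tau<\infty\}$. Put

$$
\boldsymbol z^{(k)}_j=F_{-k-1}\circ\cdots\circ F_{-k-j}(\boldsymbol o),\qquad R^{(k)}_j=R(\boldsymbol z^{(k)}_j),
$$

with $\boldsymbol z^{(k)}_0=\boldsymbol o$. The sequence $(R^{(k)}_j)_{j\ge0}$ has the law of $(R(\boldsymbol z_j))_{j\ge0}$. It is independent of the event $\{\tau=k\}$, which depends only on $\xi[-k],\dots,\xi[-1]$.

We have $\boldsymbol z_{k+j}=\Phi_k(\boldsymbol z^{(k)}_j)=\Phi_{k-1}(F_{-k}(\boldsymbol z^{(k)}_j))$. Applying (A3) to each expression, and (A2) to the second, gives

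$$
\|\boldsymbol z_{k+j}-\boldsymbol z_k\|\le R^{(k)}_j+C,\qquad
\|\boldsymbol z_{k+j}-\boldsymbol z_{k-1}\|\le R^{(k)}_j+G+C .
$$

On $\{\tau=k\}$ we have $f(\boldsymbol z_{k-1})\le y<f(\boldsymbol z_k)$. Hence, for all $j\ge0$,

$$
y-C-R^{(k)}_j<f(\boldsymbol z_{k+j})\le y+G+C+R^{(k)}_j. \tag{4}
$$

If $\sup_nf(\boldsymbol z_n)>y+G+C+x$, then $\tau=k$ for some $k$, and (4) forces $\sup_jR^{(k)}_j>x$. Using independence and summing over $k$ proves (2).

By (4), the events $\tau=k$ and $R^{(k)}_{n-k}\le r$ together imply $\boldsymbol z_n\in\mathcal S_f(y)$. Therefore

$$
\Pr\{\boldsymbol q[n]\in\mathcal S_f(y)\}\ge\sum_{k=1}^n\Pr\{\tau=k\}\Pr\{\boldsymbol q[n-k]\in\mathcal C\}.
$$

Multiplying by $\gamma^n$ and summing gives $g_\gamma(\mathcal S_f(y))\ge\mathbb E\{\gamma^\tau\}\,g_\gamma(\mathcal C)$, where $\gamma^\infty=0$. Here $g_\gamma(\mathcal C)\ge1$, because $\boldsymbol o\in\mathcal C$. Letting $\gamma\uparrow1$ proves (3). ∎

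A forward trajectory may cross a shell quickly and leave little probability in it. The backward sequence behaves differently. Once it reaches a shell, it lies in that shell whenever an independent copy of the system lies in the core. An almost empty shell therefore cannot conceal mass behind it.

**Theorem 1 (Shell inequality).** Assume (A1)–(A3). Let the system be stable with $\beta=\pi(\mathcal C)>0$, and put

$$
\kappa_f(y)=\pi(\mathcal S_f(y))/\beta,\qquad \kappa=\kappa_R .
$$

Let $x,y\ge0$ and $\ell=x+G+C$. For every observable $f$ and integer $k\ge0$,

$$
\pi\{f>y+k\ell\}\le\mu_f(y+k\ell)\le\kappa_f(y)\,\kappa(x)^k. \tag{5}
$$

The same bound holds for $\Pr\{f(\boldsymbol q[n])>y+k\ell\}$ at every time $n$. In particular, $\varepsilon(k\ell)\le\kappa(x)^k$, which is (1).

*Proof.* For every $n$ and $t\ge0$, we have $\Pr\{f(\boldsymbol q[n])>t\}\le\mu_f(t)$. The set $\{f>t\}$ is open, so this bound passes to $\pi$. By iterating (2), it remains only to show that $\mu_f(y)\le\kappa_f(y)$.

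Cesàro convergence implies Abel convergence, so $(1-\gamma)g_\gamma\to\pi$ weakly. Fix $\delta>0$ and apply (3) with $y+2\delta$ and $r+\delta$ in place of $y$ and $r$. The new core contains the open set $\{R<r+\delta\}$, whose $\pi$-mass is at least $\beta$. The new shell lies in the closed set

$$
\{y-r-C+\delta\le f\le y+r+G+C+3\delta\}.
$$

The portmanteau theorem gives

$$
\beta\,\mu_f(y+2\delta)\le\pi\{y-r-C<f\le y+r+G+C+3\delta\}.
$$

Now let $\delta\downarrow0$ and use the right continuity of $\mu_f$. The final claim follows by taking $f=R$, $y=x$ and $k-1$ in place of $k$. ∎

**Remark 1.** The chain censored on $\mathcal A=\{R\le\alpha\}$ has steady state $\pi(\cdot)/\pi(\mathcal A)$ [8]. If $x+r+G+C\le\alpha$, the unknown factor $\pi(\mathcal A)$ cancels in $\kappa(x)$. The censored chain thus bounds the mass that censoring removed.

**Theorem 2.** Make the assumptions of Theorem 1, and let $w=2r+G+2C$.

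(a) We have $\mathbb E_\pi\{R\}\le w/\beta$, and

$$
\varepsilon(t)\le\exp\left(2-\frac{\beta t}{w}\right)\qquad\text{for all }t\ge0. \tag{6}
$$

(b) The exponent $\theta$ exists in $(0,\infty]$. With $\theta_x=\ln(1/\kappa(x))/(x+G+C)$,

$$
\theta=\sup_{x\ge0}\theta_x=\lim_{x\to\infty}\theta_x .
$$

*Proof.* See Appendix A. ∎

Thus any bound on the median backlog, however it was obtained, gives an exponential tail on the scale of that median plus $G+C$. The polynomial EVT tails considered in [1] cannot occur under (A1)–(A3).

A bound like (6) holds even when perturbations are amplified, provided that the amplification is bounded.

**Corollary 1.** Let $\mathcal Q\subseteq\mathbb Z^N$, assume (A1), and suppose that one slot moves the state by at most $G$. In place of (A3), suppose that for some $K\ge1$,

$$
\|\Phi(\boldsymbol q)-\Phi(\tilde{\boldsymbol q})\|\le K\|\boldsymbol q-\tilde{\boldsymbol q}\|
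$$

for all finite compositions $\Phi$. If the system is stable and $\beta>0$, then (6) holds with $w=K(2r+G)$.

*Proof.* Let $d(\boldsymbol q,\tilde{\boldsymbol q})=\sup_\Phi\|\Phi(\boldsymbol q)-\Phi(\tilde{\boldsymbol q})\|$, including the identity among the $\Phi$. This metric lies between $\|\boldsymbol q-\tilde{\boldsymbol q}\|$ and $K\|\boldsymbol q-\tilde{\boldsymbol q}\|$. For $d$, (A3) holds with $C=0$ and (A2) holds with $KG$. The preceding proofs use only the metric properties of the norm. Apply Theorem 2(a) to $d$ with core radius $Kr$. This core has mass at least $\beta$. ∎

We next allow correlated fading.

**Theorem 3.** Replace (A1) by the following condition. The input is stationary, and there are an integer $T\ge0$ and constants $0<\psi_-\le\psi_+<\infty$ such that

$$
\psi_-\Pr(A)\Pr(B)\le\Pr(A\cap B)\le\psi_+\Pr(A)\Pr(B) \tag{7}
$$

whenever $A$ depends on $(\xi[n])_{n\ge0}$ and $B$ depends on $(\xi[n])_{n<-T}$. Keep the other assumptions of Theorem 1, and define the shells and $\ell$ with $C+TG$ in place of $C$. Then

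$$
\pi\{f>y+k\ell\}\le\frac{\kappa_f(y)}{\psi_-}\left(\frac{\psi_+\kappa(x)}{\psi_-}\right)^k,
$$

and $\theta$ exists in $(0,\infty]$.

*Proof.* See Appendix B. ∎

Condition (7) holds for inputs modulated by a stationary finite Markov chain whose $(T+1)$-step transition probabilities are all positive. The constants $\psi_\pm$ are the extreme ratios of these probabilities to the stationary ones.

### B. Certificates from a Truncated Transition Matrix

As noted in [1], the censored chain itself is usually unavailable. One has only the block $\boldsymbol Q_{\mathcal A,\mathcal A}$ of the transition matrix on $\mathcal A=\{R\le\alpha\}$. We show that this block suffices.

Suppose that $\mathcal Q$ is infinite, that every ball contains finitely many states, and that the chain is irreducible. Then $\boldsymbol\Gamma=(\boldsymbol I-\boldsymbol Q_{\mathcal A,\mathcal A})^{-1}$ exists. Let $\Gamma(\boldsymbol q,\mathcal X)$ be the sum of row $\boldsymbol q$ over the columns in $\mathcal X$. For nonempty sets of states $\mathcal X,\mathcal Y\subseteq\mathcal A$, put

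$$
U(\mathcal X,\mathcal Y)=\max_{\boldsymbol q\in\mathcal X}\frac{\Gamma(\boldsymbol q,\mathcal X)}{\Gamma(\boldsymbol q,\mathcal Y)}\in(0,\infty].
$$

This is a ratio bound of the Courtois–Semal type [7]. Computing it takes two linear solves.

**Theorem 4.** Assume (A1)–(A3) and the conditions just stated. Stability is not assumed. For $x,r\ge0$ with $x+r+G+C\le\alpha$, let $\hat\kappa=U(\mathcal S_R(x),\mathcal C)$ and $\ell=x+G+C$.

(a) If $\hat\kappa<1$, then the chain is positive recurrent and $\varepsilon(k\ell)\le\hat\kappa^k$ for all $k\ge1$. If also $t\ge0$ and $t+G\le k\ell\le\alpha$, then

$$
\frac{1-\hat\kappa^k}{U(\mathcal Y,\mathcal X)}\le\varepsilon(t)\le U(\mathcal X,\mathcal Y)+\hat\kappa^k, \tag{8}
$$

where $\mathcal X=\{t<R\le k\ell\}$ and $\mathcal Y=\{R\le k\ell\}$.

(b) Conversely, suppose that the chain is positive recurrent, and fix $r$. For every large $\alpha$, some admissible $x$ gives $\hat\kappa<1$. As $\alpha\to\infty$, the best certified exponent $\sup_x\ell^{-1}\ln(1/\hat\kappa)$ tends to $\theta$. For each $t$, the gap in (8), minimized over $x$ and $k$, tends to zero.

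*Proof.* See Appendix C. ∎

**Remark 2.** The bounds (8) differ from the stochastic bounds in [1]. They enclose the QVP of the original chain at every finite $\alpha$ for which they are defined. Outside $\mathcal A$, they use only the constants $G$ and $C$.

### C. Certificates from MC Samples

Take $n$ independent samples of $R$ under $\pi$. Let $\hat x$ be the largest and $\hat r$ the $\lceil3n/4\rceil$-th smallest. For $\eta\in(0,1)$ and $n>2\ln(1/\eta)$, put

$$
\hat\ell=\hat x+\hat r+G+2C,\qquad p=\frac{2\ln(1/\eta)}{n}.
$$

For a target $\varepsilon_{\rm th}\in(0,1)$, define the minimal threshold and the certified threshold by

$$
L(\varepsilon_{\rm th})=\min\{t\ge0:\varepsilon(t)\le\varepsilon_{\rm th}\},\qquad
\hat L(\varepsilon_{\rm th})=\hat\ell\left\lceil\frac{\ln\varepsilon_{\rm th}}{\ln p}\right\rceil .
$$

**Theorem 5.** Assume (A1)–(A3) and stability.

(a) With probability at least $1-\eta-e^{-n/8}$, we have $\varepsilon(k\hat\ell)\le p^k$ for all $k\ge1$. On this event, $\hat L\ge L$ for all targets simultaneously.

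(b) If $\theta<\infty$, then

$$
\lim_{\varepsilon_{\rm th}\to0}\frac{\hat L(\varepsilon_{\rm th})}{L(\varepsilon_{\rm th})}=\frac{\theta\hat\ell}{\ln(1/p)} .
$$

For fixed $\eta$, the right side tends to $1$ in probability as $n\to\infty$.

*Proof.* See Appendix D. ∎

The sample size therefore controls how tight the threshold is, but it places no limit on the reliability that can be certified. For example, $n=10^5$ and $\eta=0.01$ certify $\varepsilon(3\hat\ell)<10^{-12}$.

**Remark 3.** Even one steady-state observation $R_1$ gives a certificate. With probability at least $1-\eta$, the ball of radius $R_1$ has mass at least $\eta$. On that event, (6) holds with $\beta=\eta$ and $r=R_1$.

## IV. Applying the Method to Threshold-Based and Lyapunov-Drift-Based Scheduling

This section verifies (A3) for standard schedulers. None of the arguments involves the input law.

### A. Threshold Policies and Related Schedulers

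**Lemma 2.** The following schedulers satisfy (A3).

(a) *One link with a monotone rate.* Let $F=q-s(q,h)+a$, where $0\le s\le S_{\max}$ and $s$ is nondecreasing in $q$. Then $C=S_{\max}$ suffices.

(b) *Networks of threshold policies.* Let $F=\boldsymbol q-\boldsymbol s+\boldsymbol M^{\mathsf T}\boldsymbol s+\boldsymbol a$. Here $\boldsymbol M$ is a substochastic routing matrix, and both $s_i(q_i,\xi)$ and $q_i-s_i(q_i,\xi)$ are nondecreasing in $q_i$. Then $C=0$ in the $\ell_1$ norm.

(c) *Longest connected queue* [22]. Backlogs are integers. Each slot serves one packet from the longest nonempty connected queue, with ties broken by index. Then $C=0$ in every $\ell_p$ norm, $1\le p\le\infty$.

(d) *Quadratic drift minimization.* Let $F=(\boldsymbol q-\boldsymbol s)^++\boldsymbol a$, where $\boldsymbol s$ minimizes

$$
\tfrac12\|(\boldsymbol q-\boldsymbol s)^+\|_2^2+VP(\boldsymbol s,h),
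$$

with $V>0$ and a proper closed convex power function $P(\cdot,h)$. Then $C=0$ in the $\ell_2$ norm.

*Proof.* These are standard coupling arguments. Let $\boldsymbol d=\boldsymbol q-\tilde{\boldsymbol q}$, and let $\boldsymbol d'$ be its value one slot later.

(a) If $d\ge0$, then $-S_{\max}\le d'\le d$. By symmetry, $|d'|\le\max\{|d|,S_{\max}\}$, and this bound iterates.

(b) The difference $s_i-\tilde s_i$ lies between $0$ and $d_i$. Hence

$$
\|\boldsymbol d'\|_1\le\|\boldsymbol d-(\boldsymbol s-\tilde{\boldsymbol s})\|_1+\|\boldsymbol s-\tilde{\boldsymbol s}\|_1=\|\boldsymbol d\|_1 .
$$

(c) Suppose that the first run serves $i$ and the second serves $j\ne i$. The common tie rule gives $d_i\ge d_j+1$. Then $\boldsymbol d'=\boldsymbol d-\boldsymbol e_i+\boldsymbol e_j$ is a convex combination of $\boldsymbol d$ and a permutation of $\boldsymbol d$. If only one run serves a queue, that queue is empty in the other run, and one $|d_i|$ decreases. Otherwise $\boldsymbol d'=\boldsymbol d$.

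(d) Optimality gives $(\boldsymbol q-\boldsymbol s)^+\in V\partial P(\boldsymbol s,h)$, so $\langle\boldsymbol d',\boldsymbol s-\tilde{\boldsymbol s}\rangle\ge0$. The positive part is a projection onto a convex set, so

$$
\|\boldsymbol d'\|_2^2\le\langle\boldsymbol d',\boldsymbol d-(\boldsymbol s-\tilde{\boldsymbol s})\rangle\le\langle\boldsymbol d',\boldsymbol d\rangle .
$$

The Cauchy–Schwarz inequality completes the proof. ∎

Part (a) covers the case study of [1] with a rate cap and fixed rate granularity. Part (b) with $N=1$ is the threshold property assumed in Theorem 1 of [1].

### B. MaxWeight, Backpressure and Drift-Plus-Penalty

Let $\mathcal B\subset\mathbb R^N$ be a finite set of net service vectors, with at least two elements. In channel state $h$, a nonempty subset $\mathcal B(h)$ is available, and action $\boldsymbol b$ has a finite cost $P(\boldsymbol b,h)$. The channel may be continuously distributed.

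For $V,\Delta\ge0$, let $\mathcal B_\Delta(\boldsymbol q,h)$ be the set of available actions whose weight $\langle\boldsymbol q,\boldsymbol b\rangle-VP(\boldsymbol b,h)$ is within $\Delta$ of the maximum. A *$\Delta$-drift scheduler* is one with

$$
F(\boldsymbol q,\xi)=\boldsymbol q+\boldsymbol a-\boldsymbol b,\qquad \boldsymbol b\in\operatorname{conv}\mathcal B_\Delta(\boldsymbol q,h). \tag{9}
$$

This includes the usual MaxWeight, backpressure and drift-plus-penalty rules [23], [24], provided that links can be switched off at no extra cost. To see this, suppose that some queues $i$ hold less than the total rate $S_i$ scheduled out of them. The realized service is then a convex combination of actions with some of those queues' links switched off. Each such action loses weight at most $\sum_iS_i^2$. Quantizing the queue vector with Euclidean error at most $\delta$ adds at most $\delta\operatorname{diam}\mathcal B$ to $\Delta$.

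Let $\mathcal U=(\mathcal B-\mathcal B)\setminus\{\boldsymbol 0\}$. Let $\mathcal E$ be the family of subspaces spanned by subsets of $\mathcal U$, including $\{\boldsymbol0\}$. Define

$$
\sigma=\min_{E\in\mathcal E,\ \boldsymbol u\in\mathcal U\setminus E}\frac{\operatorname{dist}(\boldsymbol u,E)}{\|\boldsymbol u\|_2}\in(0,1],\qquad
\lambda=\max_{\boldsymbol u\in\mathcal U}\left(\|\boldsymbol u\|_2+\frac{2\Delta}{\|\boldsymbol u\|_2}\right).
$$

**Lemma 3.** Every $\Delta$-drift scheduler is $C$-nonexpansive in the $\ell_2$ norm, with $C=2\lambda(2/\sigma)^N$.

*Proof.* See Appendix E. ∎

Lemma 3 is a version of the perceptron cycling theorem [20]. Related pathwise bounds are known for Skorokhod problems [25] and for MaxWeight relative to its fluid model [26]. We include a proof to fix the constant and to cover the convex combinations in (9).

It follows that the results of Section III, under their stated conditions, apply to these schedulers whenever arrivals are bounded. The constants $G$ and $C$ can be chosen independently of $V$, the load and the fading law.

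**Remark 4.** The constant in Lemma 3 grows exponentially with $N$. It does not affect the limiting statements, but it can make the finite certificates impractical in large networks. The rule in Lemma 2(d) has $C=0$ in every dimension and also permits continuous rates.

## V. Tightness and Numerical Examples

The examples below are evaluated in closed form.

*A birth–death queue.* In each slot the queue gains a packet with probability $\rho/(1+\rho)$, where $0<\rho<1$. Otherwise it loses a packet if it has one. Take $o=0$, $G=1$, $C=0$ and $r=0$. For integer $x$ we have $\kappa(x)=\varepsilon(x)=\rho^{x+1}$, so (5) with $f=R$ is an equality for all integers $x,y,k$. Also $\beta/w=1-\rho$ and $\theta=\ln(1/\rho)$. Their ratio tends to $1$ as $\rho\uparrow1$, so the coefficient of $\beta t/w$ in (6) cannot be increased.

*A two-hop link.* Each slot brings an arrival with probability $1/5$, a first-hop service opportunity with probability $2/5$, or a second-hop opportunity with probability $2/5$. Lemma 2(b) applies, with $R$ the total backlog. The product-form steady state has $\pi\{R=j\}=(j+1)2^{-j-2}$.

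Using only states with $R\le20$, we get $\kappa(19)=21\cdot2^{-20}$ for $r=0$. Then (5) gives $\varepsilon(39)<4.1\times10^{-10}$. The certified threshold for a $10^{-9}$ target is thus 39 packets, while the exact minimum is 34.

For a general system, Theorem 2(b) with $x=j+r+C$ gives

$$
\theta\ge\max_{0\le j\le\alpha}\frac{\ln(\beta/\varepsilon(j))}{j+r+G+2C}, \tag{10}
$$

where $j$ ranges over integers. The next theorem shows that little more can be deduced from these values of the QVP.

**Theorem 6.**

(a) Consider a stable system satisfying (A1)–(A3) with $G\ge1$. Let $\alpha\ge0$ be an integer with $0<\varepsilon(\alpha)<1$. There is another such system, with one more queue and the same $G$ and $C$, whose QVP in its own norm lies between $\varepsilon(j)$ and $2\varepsilon(j)$ for $j=0,\dots,\alpha$. Its exponent is at most

$$
\bar\theta=\max_{0\le j\le\alpha}\frac{\ln(1/\varepsilon(j))}{j+1}. \tag{11}
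$$

(b) Drop (A3), and let $0<\varepsilon_{\rm th}<1/2$. Suppose that a procedure maps $n$ independent steady-state samples to a threshold in $[0,\infty]$. Suppose also that, for every stable, stochastically monotone birth–death queue, this threshold is at least $L(\varepsilon_{\rm th})$ with probability at least $1-\eta$. Then, for the queue above with $\rho=1/2$, the procedure returns a finite threshold with probability at most $\eta+2n\varepsilon_{\rm th}$.

*Proof.* See Appendix F. ∎

With $r$ a median of $R$, (10) and (11) differ only by a factor of at most two inside the logarithm and by an additive term in the denominator. Part (b) shows that stochastic monotonicity, which [1] derives from the threshold property, is not enough for extrapolation.

## VI. Conclusion

For nonexpansive buffer-aware scheduling with i.i.d. inputs and bounded per-slot growth, a ratio of two SQL probabilities bounds the whole tail. In the limit it recovers the QoS exponent of the norm in which the scheduler is nonexpansive. The ratio can be bounded from a truncated transition matrix or from independent steady-state samples, without a Lyapunov function or a tail model.

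Beyond the observed region we obtain only upper bounds, and these are conservative when the tail is superexponential. Unbounded arrivals, general correlated fading, and multiuser linearized drift rules with a continuum of rates are not covered.

## Appendix A: Proof of Theorem 2

(a) For $j\ge1$, put $x_j=jw-G-C\ge0$ and $m_j=\mu_R(x_j)$. Put $m_0=1$. The shells

$$
\mathcal S_R(x_j)=\{r+(j-1)w<R\le r+jw\}
$$

partition the complement of $\mathcal C$. Theorem 1 therefore gives

$$
\sum_{j\ge0}m_j\le1+\frac{1-\beta}{\beta}=\frac1\beta .
$$

Since $\varepsilon(t)\le m_{\lfloor t/w\rfloor}$, integration gives $\mathbb E_\pi\{R\}\le w/\beta$.

We have $x_{i+j}=x_i+G+C+x_j$ for $i,j\ge1$, so (2) gives $m_{i+j}\le m_im_j$. The sums $\Sigma_j=\sum_{i\ge j}m_i$ thus satisfy $\Sigma_j\le m_j/\beta$. It follows that

$$
\Sigma_{j+1}=\Sigma_j-m_j\le(1-\beta)\Sigma_j,\qquad\text{and so}\qquad\Sigma_j\le e^{-\beta j}/\beta .
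$$

Let $i=\lceil1/\beta\rceil-1$. The sequence $m_j$ is nonincreasing, so for $j\ge i$,

$$
m_j\le\frac{\Sigma_{j-i}}{i+1}\le e^{-\beta(j-i)}\le e^{1-\beta j}.
$$

For $j<i$, the last expression exceeds $1$, so $m_j\le e^{1-\beta j}$ still holds. Taking $j=\lfloor t/w\rfloor$ proves (6).

(b) Let $\theta_-$ and $\theta_+$ be the lower and upper limits of $-t^{-1}\ln\varepsilon(t)$. Theorem 1 and the monotonicity of $\varepsilon$ give $\theta_-\ge\sup_x\theta_x$. The bound $\kappa(x)\le\varepsilon(x-r-C)/\beta$ gives

$$
\limsup_{x\to\infty}\theta_x\ge\theta_+,\qquad\liminf_{x\to\infty}\theta_x\ge\theta_- .
$$

All these quantities therefore coincide. They are positive by (a). ∎

## Appendix B: Proof of Theorem 3

By stationarity, $\boldsymbol z_n$ still has the law of $\boldsymbol q[n]$. Assumption (A2) gives

$$
R^{(k)}_j\le TG+R^{(k+T)}_{(j-T)^+}.
$$

Hence (4) holds with $C'=C+TG$ in place of $C$ and $R^{(k+T)}_{(j-T)^+}$ in place of $R^{(k)}_j$. The sequence $R^{(k+T)}$ depends only on inputs before time $-k-T$, so (7) applies to it and to $\{\tau=k\}$. The two arguments in Lemma 1 now give

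$$
\mu_f(y+G+C'+x)\le\psi_+\mu_f(y)\mu_R(x),\qquad
g_\gamma(\mathcal S_f(y))\ge\psi_-\gamma^T\,\mathbb E\{\gamma^\tau\}\,g_\gamma(\mathcal C).
$$

As in Theorem 1, the second inequality yields $\mu_f(y)\le\kappa_f(y)/\psi_-$. Iterating the first then proves the bound.

The argument of Appendix A(b) applies with $\theta_x=\ell^{-1}\ln\big(\psi_-/(\psi_+\kappa(x))\big)$. This quantity is positive for large $x$, because $\kappa(x)\to0$. ∎

## Appendix C: Proof of Theorem 4

The sets in the theorem are nonempty. Indeed, by irreducibility there are paths from $\boldsymbol o$ to states with arbitrarily large $R$, and $R$ rises by at most $G$ per step.

We first compare occupation measures. Fix nonempty $\mathcal X,\mathcal Y\subseteq\mathcal A$, and let $\boldsymbol\Gamma_\gamma=(\boldsymbol I-\gamma\boldsymbol Q_{\mathcal A,\mathcal A})^{-1}$. Let $t_1$ be the time of the first visit to $\mathcal X$. Let $t_i'$ be the first exit from $\mathcal A$ after $t_i$, and let $t_{i+1}$ be the next visit to $\mathcal X$.

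The intervals $[t_i,t_i')$ are disjoint and contain every visit to $\mathcal X$. Put

$$
\nu(\boldsymbol q)=\sum_i\mathbb E\{\gamma^{t_i};\,t_i<\infty,\ \boldsymbol q[t_i]=\boldsymbol q\}.
$$

The strong Markov property gives

$$
g_\gamma(\mathcal X)=\sum_{\boldsymbol q\in\mathcal X}\nu(\boldsymbol q)\Gamma_\gamma(\boldsymbol q,\mathcal X),\qquad
g_\gamma(\mathcal Y)\ge\sum_{\boldsymbol q\in\mathcal X}\nu(\boldsymbol q)\Gamma_\gamma(\boldsymbol q,\mathcal Y).
$$

Since $\boldsymbol\Gamma_\gamma\to\boldsymbol\Gamma$ as $\gamma\uparrow1$,

$$
\limsup_{\gamma\uparrow1}\frac{g_\gamma(\mathcal X)}{g_\gamma(\mathcal Y)}\le U(\mathcal X,\mathcal Y). \tag{12}
$$

(a) By (3) and (12), $\mu_R(x)\le\hat\kappa$. The finite set $\{R\le x\}$ thus has probability at least $1-\hat\kappa>0$ at every time. In a transient or null recurrent irreducible chain, the probability of a finite set tends to zero. The chain is therefore positive recurrent. Iterating (2) gives $\varepsilon(k\ell)\le\hat\kappa^k$.

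For a positive recurrent chain, (12) reads $\pi(\mathcal X)/\pi(\mathcal Y)\le U(\mathcal X,\mathcal Y)$. Apply this in both directions to the sets in (8). Together with

$$
\varepsilon(t)=\pi(\mathcal X)+\varepsilon(k\ell),\qquad 1-\hat\kappa^k\le\pi(\mathcal Y)\le1,
$$

this proves (8).

(b) Fix finite sets $\mathcal X,\mathcal Y$ and a state $\boldsymbol q\in\mathcal X$. Let $H_\alpha(\boldsymbol q,\cdot)$ be the expected occupation measure of the chain started at $\boldsymbol q$, before it first returns to $\boldsymbol q$ or leaves $\mathcal A$. Splitting paths at their visits to $\boldsymbol q$ gives

$$
\Gamma(\boldsymbol q,\cdot)=\Gamma(\boldsymbol q,\{\boldsymbol q\})\,H_\alpha(\boldsymbol q,\cdot).
$$

By monotone convergence and the cycle formula, $H_\alpha(\boldsymbol q,\cdot)\uparrow\pi(\cdot)/\pi(\{\boldsymbol q\})$ as $\alpha\to\infty$. Hence $U(\mathcal X,\mathcal Y)\to\pi(\mathcal X)/\pi(\mathcal Y)$.

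In particular, $\hat\kappa\ge\kappa(x)$, and $\hat\kappa\to\kappa(x)$ for fixed $x$. Theorem 2(b) now gives the success of the test and the convergence of the certified exponent.

Finally, fix $x$ with $\kappa(x)<1$ and $k$ with $k\ell\ge t+G$. As $\alpha\to\infty$, the gap in (8) tends to a limit that is at most $2\kappa(x)^k$. Since $k$ can be arbitrarily large, the minimized gap tends to zero. ∎

## Appendix D: Proof of Theorem 5

(a) For $u\in(0,1)$ and $t\ge0$, the inequality $\varepsilon(t)>u$ is equivalent to $t<L(u)$. Moreover, $\pi\{R<L(u)\}\le1-u$. Hence

$$
\Pr\{\varepsilon(\hat x)>p/2\}\le(1-p/2)^n\le\eta .
$$

The event $\varepsilon(\hat r)>1/2$ requires at least $3n/4$ samples below $L(1/2)$. By Hoeffding's inequality, it has probability at most $e^{-n/8}$.

Outside these two events, apply Theorem 1 with $r=\hat r$ and $x=\hat x+\hat r+C$. This is legitimate because the theorem holds for all $r$ and $x$ at once. The shell lies in $\{R>\hat x\}$ and $\beta\ge1/2$, so $\kappa(x)\le p$. Also $\ell=\hat\ell$, which proves (a).

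(b) By Theorem 2, $\varepsilon(t)=e^{-\theta t+o(t)}$. Thus $L(\varepsilon_{\rm th})\sim\theta^{-1}\ln(1/\varepsilon_{\rm th})$, which gives the stated limit. From $\Pr\{\hat x\le t\}=(1-\varepsilon(t))^n$, we get $\hat x/\ln n\to1/\theta$ in probability. Finally, $\hat r$ is bounded in probability and $\ln(1/p)\sim\ln n$. ∎

## Appendix E: Proof of Lemma 3

All norms here are Euclidean. Put $c_0=0$ and $c_{j+1}=2(\lambda+c_j)/\sigma$, so that $c_N\le2\lambda(2/\sigma)^N$. Define the convex function

$$
W(\boldsymbol d)=\max_{E\in\mathcal E}\left\{\operatorname{dist}(\boldsymbol d,E)^2+c_{\dim E}^2\right\}.
$$

It satisfies $\|\boldsymbol d\|^2\le W(\boldsymbol d)\le\|\boldsymbol d\|^2+c_N^2$. Its sublevel sets play the role of the invariant sets in [25]. We claim that

$$
\boldsymbol u\in\mathcal U,\quad\langle\boldsymbol d,\boldsymbol u\rangle\le2\Delta\quad\Longrightarrow\quad W(\boldsymbol d+\boldsymbol u)\le W(\boldsymbol d). \tag{13}
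$$

Let $E$ attain the maximum at $\boldsymbol d'=\boldsymbol d+\boldsymbol u$, and let $j=\dim E$. It suffices to show that $\operatorname{dist}(\boldsymbol d,E)\ge\operatorname{dist}(\boldsymbol d',E)$. This is clear if $\boldsymbol u\in E$.

Otherwise, put $\boldsymbol v=\boldsymbol u/\|\boldsymbol u\|$, and let $\boldsymbol p$ be the projection of $\boldsymbol d'$ onto $E^\perp$. Comparing $E$ with $\{\boldsymbol0\}$ in the maximum gives $\|\boldsymbol d'-\boldsymbol p\|\le c_j$. Since $\langle\boldsymbol d',\boldsymbol v\rangle\le\lambda$, we obtain

$$
\langle\boldsymbol p,\boldsymbol v\rangle\le\lambda+c_j .
$$

Comparing $E$ with $E+\mathbb R\boldsymbol u$ gives $\langle\boldsymbol p,\boldsymbol v\rangle^2/\operatorname{dist}(\boldsymbol v,E)^2\ge c_{j+1}^2-c_j^2$. Therefore

$$
\langle\boldsymbol p,\boldsymbol v\rangle^2\ge\sigma^2(c_{j+1}^2-c_j^2)\ge3(\lambda+c_j)^2 .
$$

The last two displays force $\langle\boldsymbol p,\boldsymbol v\rangle<0$. Hence

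$$
\operatorname{dist}(\boldsymbol d,E)^2\ge\|\boldsymbol p\|^2-2\langle\boldsymbol p,\boldsymbol u\rangle\ge\|\boldsymbol p\|^2,
$$

which proves (13).

Now let $\boldsymbol d=\boldsymbol q-\tilde{\boldsymbol q}$, and take $\boldsymbol b\in\mathcal B_\Delta(\boldsymbol q,h)$ and $\tilde{\boldsymbol b}\in\mathcal B_\Delta(\tilde{\boldsymbol q},h)$. Adding the two near-optimality inequalities cancels the costs and gives $\langle\boldsymbol d,\tilde{\boldsymbol b}-\boldsymbol b\rangle\le2\Delta$.

By (9), the next difference of the two runs is a convex combination of vectors $\boldsymbol d+\tilde{\boldsymbol b}-\boldsymbol b$ of this kind. By (13) and convexity, $W$ never increases along the runs. Their distance is thus always at most $(\|\boldsymbol d\|^2+c_N^2)^{1/2}\le\|\boldsymbol d\|+C$, where $\boldsymbol d$ is the initial difference. ∎

## Appendix F: Proof of Theorem 6

(a) Add an independent birth–death queue $q'$, as in Section V, with $\rho=e^{-\bar\theta}$. Use the norm $\max\{\|\boldsymbol q\|,|q'|\}$ and the reference state $(\boldsymbol o,0)$. Assumptions (A1)–(A3) hold with the same constants. The new queue converges in distribution, so the combined system is stable with a product steady state.

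Its QVP at an integer $j$ lies between $\max\{\varepsilon(j),\rho^{j+1}\}$ and $\varepsilon(j)+\rho^{j+1}$. By (11), $\rho^{j+1}\le\varepsilon(j)$ for $j\le\alpha$. Both claims follow.

(b) Start from the queue with birth probability $1/3$ and death probability $2/3$. For a large integer $J$, lower the death probability at state $J$ alone, adding a self-loop, until the steady-state mass of $\{q\ge J\}$ equals $2\varepsilon_{\rm th}$. The modified chain is stable. It is stochastically monotone, because any birth probability plus any death probability is at most $1$. Its minimal threshold is at least $J$.

The two steady states agree conditionally on $\{q<J\}$ and conditionally on $\{q\ge J\}$. Their total variation distance is therefore at most $2\varepsilon_{\rm th}$, and that of $n$ samples is at most $2n\varepsilon_{\rm th}$.

For the modified queue, the procedure returns a value below $J$ with probability at most $\eta$. For the original queue, it does so with probability at most $\eta+2n\varepsilon_{\rm th}$. Let $J\to\infty$. ∎
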